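\documentclass[10pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[square, numbers, comma, sort&compress]{natbib}

\newtheorem{prop}{\indent{\sc Proposition}}
\newtheorem{rmk}{\indent{\sc Remark}}
\newtheorem{thm}{\indent{\sc Theorem}}
\numberwithin{equation}{section}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\ls}{\lambda_*}
\newcommand{\eop}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{A speed limit for the Langevin type limit of Adaptive MCMC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Metropolis chain whose proposal scale is tuned by its acceptances has a diffusion limit, due to Basak and Biswas, in which a parameter $q>0$ fixes the intensity of rejections. We bound the speed of this diffusion uniformly over positive targets on $\mR^p$ with a locally Lipschitz score and a non-explosive Langevin diffusion. If the target has all moments, or if $p\ge3$, the exponential rate of return from the tails is at most $\pi q^2/4$. So is the rate of convergence in the $L^r$ and weighted supremum operator norms. The return rate equals $\pi q^2/4$ for a class of light-tailed targets that includes every Normal law, and the moment condition cannot be dropped when $p=1$. For symmetric log-concave targets on the line, the non-adaptive diffusion with the same acceptance rate has $L^2$ rate at least $\pi q^2/4$. Through every point there is also a half-space whose exit rate is at most $(1+o(1))\pi q^2/p$ as $p\to\infty$, and the standard Normal target attains this asymptotically. For positive log-concave targets on the line we prove a non-asymptotic version of the first bound for the discrete chain with constant gain.
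\end{abstract}

\section{Introduction}

Markov Chain Monte Carlo (MCMC) produces approximate samples from a density $\psi$ on $\mR^p$ by running a chain that leaves $\psi$ invariant. The random walk Metropolis chain at $x$ proposes $x+h\epsilon$, with $\epsilon$ standard Normal, and moves there with probability $\min\{1,\psi(x+h\epsilon)/\psi(x)\}$. Its speed depends heavily on $h$. Roberts, Gelman and Gilks (1997) \cite{RGG} showed that, for product targets in high dimension, the best $h$ can be recognised from the acceptance rate. Adaptive MCMC (AMCMC), which goes back to Haario, Saksman and Tamminen (2001) \cite{HST}, tunes the proposal during the run. Conditions for its validity were given by Roberts and Rosenthal (2007) \cite{RR} and, for tuning by the acceptance rate, by Vihola (2011) \cite{Vihola}.

Basak and Biswas (2012) \cite{BB} enlarge $h$ after each acceptance and shrink it after each rejection. With $n$ steps per unit time and a benchmark acceptance rate $1-q/\sqrt n$, they obtain a diffusion limit for the state and the scale together. They propose this limit as a means of comparing AMCMC with Standard MCMC. Their sequel \cite{BB2} concerns the existence and form of its invariant law for the standard Normal target. A comparison also requires knowing how fast the diffusion can converge.

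The closest lower bounds that we know are of other kinds. Those of Brown and Rosenthal (2024) \cite{BR} hold for arbitrary adaptation. They are subgeometric, and come from the tails of the target and a growth condition shared by all the kernels. Those of Brown and Jones (2022) \cite{BJ} concern a fixed kernel and are informative when the acceptance probability is small, whereas here it is near one. Jourdain, Leli\`evre and Miasojedow (2014) \cite{JLM} study tuning to a constant acceptance rate in the infinite-dimensional limit for product targets.

In this paper we show that the adaptation itself limits the speed, through the constant
\[
\ls=\frac{\pi q^2}{4}.
\]
We assume only that $\psi$ is positive, that its score is locally Lipschitz and that its Langevin diffusion does not explode. If $\psi$ has all moments, or if $p\ge3$, the adaptive diffusion cannot return from the tails at an exponential rate above $\ls$. The same number is the \emph{smallest} rate that the standard diffusion, at the same acceptance rate, can have on a symmetric log-concave target on the line.

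The constant has a simple heuristic explanation. Where the score varies slowly, the tuning makes the scale inversely proportional to its norm. Then $-\log\psi(X_t)$ resembles a Brownian motion with drift $-\pi q^2$ and variance $2\pi q^2$, whose passage times have exponent $\ls$. A general score need not vary slowly anywhere, and the joint process is degenerate and not reversible in general. The proof therefore takes another route. A separation of variables reduces the problem to a self-adjoint one, and an average over dilations reduces an arbitrary target to a power law.

Section \ref{defn} defines the processes, and Section \ref{traps} gives the separation of variables. The main results are in Section \ref{main}, and the computations that they need are in Section \ref{test}. Section \ref{sharp} exhibits targets that attain the bounds and makes the comparison with Standard MCMC. Section \ref{discrete} treats the discrete chain, and Section \ref{concl} concludes.

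\section{Definition of the adaptive chain and its diffusion}
\label{defn}

Fix a gain $\gamma>0$ and a benchmark $a\in(0,1)$.

\medskip
\textbf{Algorithm 1:}
\begin{enumerate}
\item Start from $X_0\in\mR^p$ and $h_0>0$, with $k=0$.
\item Draw $\epsilon\sim N_p(0,I_p)$, and then $\xi\sim\mbox{Bernoulli}\big(\min\{1,\psi(X_k+h_k\epsilon)/\psi(X_k)\}\big)$.
\item Put $X_{k+1}=X_k+h_k\xi\epsilon$ and $h_{k+1}=h_ke^{\gamma(\xi-a)}$.
\item Increase $k$ by one and return to step 2.
\end{enumerate}
The $n$th approximating chain of \cite{BB} has $\gamma=1/\sqrt n$, $a=1-q/\sqrt n$ and scale $\theta=\sqrt n\,h$. Write
\[
V=-\log\psi,\qquad g=|\nabla V|,\qquad c=\frac1{\sqrt{2\pi}},\qquad\mbox{so that}\quad \ls=\frac{q^2}{8c^2}.
\]
The limit $Y_t=(X_t,\theta_t)$ obtained in Theorems 1 and 2 of \cite{BB} solves
\begin{equation}
\label{sde}
dX_t=-\frac{\theta_t^2}{2}\nabla V(X_t)\,dt+\theta_t\,dW_t,\qquad
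d\theta_t=\theta_t\big(q-c\,\theta_t\,g(X_t)\big)\,dt .
\end{equation}
We take (\ref{sde}) as the definition of $Y$ and write $P_t$ for its semigroup. Its generator is
\[
\mathcal L=\theta^2L+(q\theta-c\theta^2g)\,\partial_\theta,\qquad L=\tfrac12(\Delta-\nabla V\cdot\nabla).
\]

\textbf{Assumption.} $\psi$ is a positive probability density on $\mR^p$, $V$ is $C^1$ with $\nabla V$ locally Lipschitz, and the Langevin diffusion $Z$ with generator $L$ does not explode.

\medskip
The linear growth condition of \cite{BB} is sufficient for non-explosion. The Assumption is in force in Sections \ref{traps}--\ref{sharp}.

For an open set $U\subset\mR^p$ let $T_U=\inf\{t:X_t\notin U\}$. The \emph{exit rate} of $U$ and the \emph{return rate from the tails} are
\begin{align*}
\Lambda(U)&=\sup\{\lambda\ge0:\ E_{x,\theta}\,e^{\lambda T_U}<\infty\ \mbox{for all }x\in U,\ \theta>0\},\\
\Lambda_\infty&=\lim_{R\to\infty}\Lambda(\{|x|>R\}).
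\end{align*}
The limit is increasing, so an upper bound on $\Lambda_\infty$ applies to the return time to every ball.

\section{Time change and traps}
\label{traps}

\subsection{The time change}
Given $Z$ with $Z_0=X_0$, let $\vartheta$ solve
\begin{equation}
\label{ode}
\frac{d\vartheta_\tau}{d\tau}=\frac q{\vartheta_\tau}-c\,g(Z_\tau),\qquad\vartheta_0=\theta_0 .
\end{equation}
The solution stays positive because $g(Z_\tau)$ is locally bounded, and $\vartheta_\tau^2\le\theta_0^2+2q\tau$. Hence $t(\tau)=\int_0^\tau\vartheta_u^{-2}du$ increases continuously to infinity. If $\tau(t)$ is its inverse, then $(Z_{\tau(t)},\vartheta_{\tau(t)})$ solves (\ref{sde}) for all $t$. The solution is unique because the coefficients are locally Lipschitz.

Thus $X$ follows the paths of the non-degenerate diffusion $Z$. In particular, if $U$ is open and connected, then from any point of $U$ the process $X$ has positive probability of hitting any given ball in $U$ before $T_U$.

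\subsection{Traps}
Call a nonempty bounded connected open set $D$ a \emph{$\lambda$-trap} if there is a bounded continuous $\Phi\ge0$, positive exactly on $D\times(0,\infty)$, such that
\begin{equation}
\label{trap}
E_{x,\theta}\big[\Phi(Y_t);\,T_D>t\big]\ge e^{-\lambda t}\,\Phi(x,\theta)\qquad\mbox{for all }x,\theta,t .
\end{equation}
Suppose that a connected open set $U$ contains a $\lambda$-trap $D$. Apply the strong Markov property when $X$ first hits a closed ball in $D$. This gives, for every $x\in U$ and $\theta>0$, a constant $C>0$ with
\begin{equation}
\label{survive}
P_{x,\theta}(T_U>t)\ge Ce^{-\lambda t}\qquad\mbox{for all }t\ge0 .
\end{equation}
It follows that $\Lambda(U)\le\lambda$ for every open set $U$ that contains a $\lambda$-trap.

\begin{prop}
\label{sep}
Let $K,s>0$. Let $f\ge0$ be a compactly supported Lipschitz function that vanishes outside an open set $U$. If
\[
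Q_{K,s}(f):=\int\Big(4|\nabla f|^2+K(s^2-2sg)f^2\Big)\psi\,dx<0,
\]
then $U$ contains a $K\ls$-trap.
\end{prop}

\textbf{Proof.} Replacing $f$ by $(f-\delta)_+$ for a small $\delta>0$, we may assume that its support lies in $U$. Choose a bounded open subset of $U$ with smooth boundary that contains this support. One of its components, say $D$, has $Q_{K,s}(f1_D)<0$.

The operator $L+\frac K8(2sg-s^2)$, with Dirichlet conditions on $D$, is self-adjoint in $L^2(D,\psi)$ and has quadratic form $-Q_{K,s}/8$. Its largest eigenvalue is therefore positive. The coefficients are Lipschitz, so the corresponding eigenfunction $\varphi$ belongs to $C^2(D)\cap C(\overline D)$, vanishes on $\partial D$ and may be taken positive in $D$ (see \cite{GT}, Theorem 8.38 and the regularity theory of Chapters 6 and 8). Thus $L\varphi\ge-\frac K8(2sg-s^2)\varphi$ in $D$. Extend $\varphi$ by zero and put
\[
\Phi(x,\theta)=\varphi(x)\exp\Big(-\frac{Ks\theta}{4c}\Big).
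\]
For $x\in D$ the terms containing $g$ cancel:
\begin{equation}
\label{cancel}
\frac{\mathcal L\Phi}{\Phi}\ge-\frac K8\theta^2(2sg-s^2)-\frac{Ks}{4c}(q\theta-c\theta^2g)
=\frac K8\Big(s\theta-\frac qc\Big)^2-K\ls\ \ge\ -K\ls .
\end{equation}
Apply It\^o's formula to $e^{K\ls t}\Phi(Y_t)$ until $X$ leaves a compact subset of $D$, and let that subset increase to $D$. Since $\Phi$ is bounded and vanishes when $x\in\partial D$, we obtain (\ref{trap}) with $\lambda=K\ls$. \eop

\section{Main Theorems}
\label{main}

Let $m=\sup\{b\ge0:\int|x|^b\psi\,dx<\infty\}$, and define
\[
\kappa=\Big(\frac{m+3}{m+p}\Big)^2\quad(\kappa=1\mbox{ if }m=\infty),\qquad
\lambda_p=\ls\Big(\frac{1+2\sqrt p}{p}\Big)^2=\frac{\pi q^2}{p}\Big(1+\frac1{2\sqrt p}\Big)^2 .
\]
Then $\kappa\le1$ if $\psi$ has all moments or if $p\ge3$, and $\kappa\le9$ in all cases.

\begin{thm}
\label{thm1}
Let $\psi$ satisfy the Assumption and let $q>0$.
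\begin{enumerate}
\item For all $R>0$ and $\lambda>\kappa\ls$, the set $\{|x|>R\}$ contains a $\lambda$-trap. Hence $\Lambda_\infty\le\kappa\ls$.
\item For every $x^*\in\mR^p$, one of the $2p$ half-spaces $H=\{\pm(x_i-x_i^*)>0\}$ contains a $\lambda$-trap for every $\lambda>\lambda_p$. Hence $\Lambda(H)\le\lambda_p$.
\end{enumerate}
\end{thm}

\textbf{Proof.} For every $K>\kappa$ and $R>0$, Sections \ref{light} and \ref{heavy} give $s$ and $f$ with $Q_{K,s}(f)<0$, where $f$ vanishes on $\{|x|\le R\}$. Proposition \ref{sep} then gives part 1.

For part 2, translate so that $x^*=0$. For every $K>\lambda_p/\ls$, Section \ref{half} gives such a pair with $f$ vanishing outside one of the half-spaces. There are finitely many half-spaces, so one of them occurs along a sequence $K\downarrow\lambda_p/\ls$. Apply Proposition \ref{sep} again. \eop

We next deduce bounds on convergence. They do not require the invariant law to be unique or known. For an invariant probability measure $\mu$ of $Y$, let $P_t-\mu$ denote the operator $f\mapsto P_tf-\mu(f)$.

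\begin{thm}
\label{thm2}
Let $\psi$ satisfy the Assumption. In parts 1 and 2 let $\mu$ be any invariant probability measure of $Y$.
\begin{enumerate}
\item For every $t\ge0$,
\[
\|P_t-\mu\|\ge e^{-\kappa\ls t}.
\]
The operator norm may be that of $L^r(\mu)$, $1\le r\le\infty$. It may also be the one induced by $\|f\|_M=\sup|f|/M$, for any finite function $M\ge1$ with $\mu(M)<\infty$.
\item For every $t\ge0$, $\ \|P_t-\mu\|_{L^2(\mu)}\ge2e^{-\lambda_pt}-1$.
\item Suppose that $\psi$ is even in each coordinate, and let $\nu$ be any probability measure on $\mR^p$ with the same symmetries. For every $\theta_0>0$ and every starting point $X_0$ with no zero coordinate,
\[
\liminf_{t\to\infty}\frac1t\log\|\mathrm{Law}(X_t)-\nu\|_{TV}\ge-\lambda_p .
\]
If $p=1$, the right side may be replaced by $-\kappa\ls$.
\end{enumerate}
\end{thm}

\textbf{Proof.} Let $D$ be a $\lambda$-trap with function $\Phi$, and write $\mu(D)$ for $\mu(D\times(0,\infty))$. By (\ref{trap}), $P_t\Phi\ge e^{-\lambda t}\Phi$. Since $D$ can be reached from every state, $\int_0^\infty e^{-t}P_t\Phi\,dt$ is positive everywhere. Integrating it against $\mu$ gives $\mu(\Phi)>0$.

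1. Restricting to $D\times(0,\infty)$ and using H\"older's inequality, we get
\[
\|P_t\Phi-\mu(\Phi)\|_r\ge e^{-\lambda t}\|\Phi\|_r-\mu(\Phi)\mu(D)^{1/r}\ge\big(e^{-\lambda t}-\mu(D)\big)\|\Phi\|_r .
\]
Similarly,
\[
\|P_t\Phi-\mu(\Phi)\|_M\ge e^{-\lambda t}\|\Phi\|_M-\mu(\Phi)\ge\big(e^{-\lambda t}-\mu(M1_D)\big)\|\Phi\|_M .
\]
Take $D\subset\{|x|>R\}$ from Theorem \ref{thm1}. Let $R\to\infty$, and then let $\lambda\downarrow\kappa\ls$.

2. Let $x_i^*$ be a median of $x_i$ under $\mu$. For $\lambda>\lambda_p$, Theorem \ref{thm1} gives a $\lambda$-trap with $\mu(D)\le\frac12$. Normalise so that $\mu(\Phi^2)=1$. Then $v=\mu(\Phi)^2\le\frac12$ by the Cauchy--Schwarz inequality. Testing on $\Phi-\mu(\Phi)$ gives
\[
\|P_t-\mu\|_{L^2(\mu)}\ge\frac{\mu(\Phi P_t\Phi)-v}{1-v}\ge\frac{e^{-\lambda t}-v}{1-v}\ge2e^{-\lambda t}-1 .
\]
Now let $\lambda\downarrow\lambda_p$.

3. By Theorem \ref{thm1} and symmetry, there is an $i$ such that both half-spaces $\{\pm x_i>0\}$ contain $\lambda$-traps for all $\lambda>\lambda_p$. If $p=1$, the same holds for all $\lambda>\kappa\ls$, because a trap in $\{|x|>R\}$ is connected. Let $H$ be the one that contains $X_0$, and let $H'$ be the other. Equation (\ref{sde}) is invariant under reflection in $\partial H$. After time $T_H$ the process is therefore equally likely to be in $H$ and in $H'$. Since $\nu(H)=\nu(H')$,
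\[
2\|\mathrm{Law}(X_t)-\nu\|_{TV}\ge P(X_t\in H)-P(X_t\in H')=P(T_H>t).
\]
The claim follows from (\ref{survive}). \eop

\begin{rmk}
A different gain does not remove these bounds. If the drift of $\theta$ in (\ref{sde}) is multiplied by a positive constant, divide the exponent in $\Phi$ by that constant. Then (\ref{cancel}) is unchanged, and so are Theorems \ref{thm1} and \ref{thm2}.
\end{rmk}

\begin{rmk}
Passing from distant traps to an operator norm is the familiar principle that behaviour at infinity governs the essential spectrum; see Persson \cite{Persson} and, for Markov kernels, Wu \cite{Wu}. The idea of bounding such a spectrum using only the decay of the measure goes back to Brooks \cite{Brooks}. For $L$ itself that kind of bound grows as the tails become lighter, and it is infinite for a Normal target. For $\mathcal L$ the bound stays finite.
\end{rmk}

\section{Construction of the test functions}
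\label{test}

\subsection{A radial profile}
For $F\in C_c^\infty(0,\infty)$ and $\ell\ge0$ put
\begin{gather*}
G(y)=4F'(y)^2+\Big(\frac{4\ell}{y^2}+K\Big)F(y)^2-2K\Big(2F(y)F'(y)+\frac{p-1}{y}F(y)^2\Big),\\
J(b)=\int_0^\infty G(y)\,y^{-b-1}dy .
\end{gather*}

\begin{prop}
\label{profile}
If $b\ge0$ and $\sqrt K\,(b+p)>1+\sqrt{(b+2)^2+4\ell}$, then $J(b)<0$ for some nonnegative $F\in C_c^\infty(0,\infty)$.
\end{prop}

\textbf{Proof.} We use a ground state of hydrogen type, familiar as an extremal of the $L^2$ Caffarelli--Kohn--Nirenberg inequalities \cite{CC}. Let $2\alpha=b+2+\sqrt{(b+2)^2+4\ell}$ and $F_0(y)=y^\alpha e^{-\sqrt Ky/2}$. Since $\alpha(\alpha-b-2)=\ell$,
\[
4\Big(F_0''-\frac{b+1}yF_0'\Big)=\Big(\frac{4\ell}{y^2}-\frac{2\sqrt K(2\alpha-b-1)}y+K\Big)F_0 .
\]
Integrate the terms $4F_0'^2$ and $2F_0F_0'$ by parts against $y^{-b-1}dy$. The boundary terms vanish because $2\alpha>b+2$. The value of $J(b)$ for $F_0$ is therefore
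\[
2\sqrt K\,\big(2\alpha-b-1-\sqrt K(b+p)\big)\int_0^\infty F_0^2\,y^{-b-2}dy,
\]
which is negative by hypothesis. Cut $F_0$ off smoothly on $[\delta,2\delta]$ and on $[1/\delta,2/\delta]$. This changes the value by $O(\delta^{2\alpha-b-2})$, which tends to zero with $\delta$. \eop

We also need a lower bound on the term containing $g$. Write $r=|x|$. If $f$ is Lipschitz with compact support away from the origin, then
\begin{equation}
\label{ibp}
\int f^2g\,\psi\,dx=\int f^2|\nabla\psi|\,dx\ge-\int f^2\,\frac xr\cdot\nabla\psi\,dx
=\int\Big(\partial_r(f^2)+\frac{p-1}rf^2\Big)\psi\,dx .
\end{equation}
The right side is linear in $\psi$ and contains no derivative of $\psi$, so it can be averaged over dilations. Put
\[
I(s)=\int G(s|x|)\,\psi(x)\,dx .
\]

\subsection{Half-spaces}
\label{half}
Let $\sqrt K\,p>1+2\sqrt p$. Take $F$ from Proposition \ref{profile} with $b=0$ and $\ell=p-1$. The $2p$ functions $f_{i,\pm}(x)=F(sr)(\pm x_i)_+/r$ satisfy, almost everywhere,
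\[
\sum f_{i,\pm}^2=F(sr)^2,\qquad\sum|\nabla f_{i,\pm}|^2=s^2F'(sr)^2+\frac{p-1}{r^2}F(sr)^2 .
\]
By (\ref{ibp}), $\sum Q_{K,s}(f_{i,\pm})\le s^2I(s)$. By Fubini's theorem,
\[
\int_0^\infty I(s)\,\frac{ds}s=J(0)\int\psi\,dx<0 .
\]
Hence $Q_{K,s}(f_{i,\pm})<0$ for some $s$, some $i$ and some sign.

\subsection{Tails, when $m=\infty$}
\label{light}
Let $K>1$ and $R>0$. Choose $b>0$ with $\sqrt K(b+1)>b+3$. Take $F$ and $G$ from Proposition \ref{profile} with $\ell=0$ and with $p$ replaced by $1$, and extend both by zero to $(-\infty,0]$. The function $f(x)=F(s(r-R))$ vanishes on $\{r\le R\}$. Dropping the nonnegative last term in (\ref{ibp}) gives
\[
Q_{K,s}(f)\le s^2\int G(s(r-R))\,\psi\,dx .
\]
The $b$th moment is finite, so Fubini's theorem gives
\[
\int_0^\infty s^{-b-1}\int G(s(r-R))\,\psi\,dx\,ds=J(b)\int(r-R)_+^b\,\psi\,dx<0 .
\]
Hence $Q_{K,s}(f)<0$ for some $s$.

\subsection{Tails, when $m<\infty$}
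\label{heavy}
Let $K>\kappa$, and take $F$ from Proposition \ref{profile} with $b=m$ and $\ell=0$. For $f(x)=F(sr)$, (\ref{ibp}) gives $Q_{K,s}(f)\le s^2I(s)$. The support of $f$ moves to infinity as $s\to0$. It is therefore enough to show that $I(s)<0$ for arbitrarily small $s$.

For $\eta>0$ let $b=\max\{m-\eta/2,0\}$. The $b$th moment of $\psi$ is finite and the $(b+\eta)$th is infinite. For $N\ge1$ put $\omega_N(s)=s^{-b}\min\{s^{-\eta},N\}$. Then
\[
\int_0^\infty G(sr)\,\omega_N(s)\,\frac{ds}s=r^b\int_0^\infty G(y)\,y^{-b-1}\min\{r^\eta y^{-\eta},N\}\,dy .
\]
The ratio $\min\{r^\eta y^{-\eta},N\}/\min\{r^\eta,N\}$ lies between $1$ and $y^{-\eta}$, and $G$ has compact support in $(0,\infty)$. We can therefore fix $\eta$ so small that, for all $r$ and $N$, the last display is at most $\frac12J(m)\,r^b\min\{r^\eta,N\}$. By Fubini's theorem and monotone convergence,
\[
\int_0^\infty I(s)\,\omega_N(s)\,\frac{ds}s\le\frac{J(m)}2\int r^b\min\{r^\eta,N\}\,\psi\,dx\longrightarrow-\infty\qquad(N\to\infty).
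\]
For any $s_0>0$, the part of the left side with $s\ge s_0$ is bounded in absolute value by $\sup|G|\int_{s_0}^\infty s^{-b-\eta-1}ds$, whatever $N$ is. So $I$ takes a negative value in $(0,s_0)$. This completes the proof of Theorem \ref{thm1}. \eop

\section{Targets that attain the bounds}
\label{sharp}

\begin{thm}
\label{thm3}
Let $\psi$ satisfy the Assumption and let $q>0$.
\begin{enumerate}
\item Suppose that $V\in C^2$, and that $x\cdot\nabla V\to\infty$ and $\limsup\Delta V/|\nabla V|^2\le0$ as $|x|\to\infty$. Then $\Lambda_\infty=\pi q^2/4$.
\item If $\psi$ is standard Normal, every half-space $H$ with $0\in\partial H$ satisfies
\[
\pi q^2\,\frac{p+1}{(p+2)^2}\le\Lambda(H)\le\lambda_p .
\]
Both sides are asymptotic to $\pi q^2/p$ as $p\to\infty$.
\item If $\psi(x)$ is proportional to $|x|^{-m-p}$ outside a ball, where $0<m<\infty$, then
\[
\frac1{\Lambda_\infty}\le\frac1{\ls}\Big(\frac{m+p}{m+2}\Big)^2+\frac2{q(m+2)} .
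\]
\end{enumerate}
\end{thm}

Part 1 covers every non-degenerate Normal law. It also covers every $C^2$ potential that equals $|x|^\beta$ plus a constant outside a ball, for any $\beta>0$. All these targets have the same return rate, in every dimension.

Part 3 shows that the moment condition in the bound $\Lambda_\infty\le\ls$ is needed on the line. For $p=1$ and any $0<m<\infty$, it gives $\Lambda_\infty>\ls$ when $q$ is small. For tails of Cauchy type ($m=1$) this holds whenever $q<10/(3\pi)$.

\medskip
\textbf{Proof.} Let $S$ be the exit time of $Z$ from an open set $U$, so that $T_U=t(S)$. By (\ref{ode}),
\[
\frac{d}{d\tau}\log\vartheta=\frac q{\vartheta^2}-\frac{cg}\vartheta\ge\frac q{2\vartheta^2}-\frac{c^2g^2}{2q}.
\]
Integrating, and using $\vartheta_\tau^2\le\theta_0^2+2q\tau$, we get
\begin{equation}
\label{clock}
T_U\le\frac1q\log\Big(1+\frac{2qS}{\theta_0^2}\Big)+\frac1{8\ls}\int_0^Sg(Z_\tau)^2d\tau .
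\end{equation}
Suppose that, for some $K>0$ and $j\ge1$,
\begin{enumerate}
\item[(i)] there is $\varphi\in C^2(U)$ with $\inf_U\varphi>0$ and $L\varphi\le-\frac K8g^2\varphi$ in $U$;
\item[(ii)] $E\,S^j<\infty$ for every starting point in $U$.
\end{enumerate}
By (i), $\varphi(Z_\tau)\exp(\frac K8\int_0^\tau g^2)$ is a positive local supermartingale before $S$. Hence $E\exp(\frac K8\int_0^Sg^2)<\infty$. The two terms on the right of (\ref{clock}) thus have finite exponential moments of orders $qj$ and $K\ls$ respectively. H\"older's inequality gives
\begin{equation}
\label{holder}
\frac1{\Lambda(U)}\le\frac1{K\ls}+\frac1{qj}.
\end{equation}
To check (ii) we use, for $\delta>0$,
\[
(\partial_\tau+L)(\delta\tau+|x|^2)^j\le j(\delta\tau+|x|^2)^{j-1}\big(\delta+p+2j-2-x\cdot\nabla V\big).
\]
By the same supermartingale argument, (ii) holds if $\inf_Ux\cdot\nabla V>p+2j-2$.

1. The condition on $x\cdot\nabla V$ implies that $V$ is bounded below and that $m=\infty$. So $\Lambda_\infty\le\ls$ by Theorem \ref{thm1}. For $\varphi=e^{V/2}$ we have $L\varphi/\varphi=\Delta V/4-g^2/8$. Given $K<1$ and $j\ge1$, both (i) and (ii) therefore hold on $\{|x|>R\}$ for large $R$. Let $K\uparrow1$ and $j\to\infty$ in (\ref{holder}).

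2. By rotational symmetry we may take $H=\{x_1>0\}$, and the upper bound is Theorem \ref{thm1}. For the lower bound fix $0<\beta<1/(p+2)$, and let
\[
\varphi=(x_1+\delta)^\alpha e^{\beta|x|^2/2},\qquad0<\alpha<1,\quad\delta>0 .
\]
With $v=1/(x_1+\delta)$,
\begin{align*}
\frac{2L\varphi}\varphi&=-\alpha(1-\alpha)v^2-(1-2\beta)\alpha(1-\delta v)+\beta p-\beta(1-\beta)|x|^2\\
&\le\Big[\frac{\delta^2}{4(1-\alpha)}-\alpha(1-2\beta)+\beta p\Big]-\beta(1-\beta)g^2 .
\end{align*}
The bracket is negative if we first take $\alpha$ near $1$ and then take $\delta$ small. Also $\varphi\ge\delta^\alpha$ on $H$. So (i) holds with $K=4\beta(1-\beta)$. The negative bracket gives $S$ a finite exponential moment, so (ii) holds for all $j$. Let $j\to\infty$ and $\beta\uparrow1/(p+2)$ in (\ref{holder}).

3. Outside the ball, $g=(m+p)/|x|$ and $x\cdot\nabla V=m+p$. For $\varphi=|x|^{(m+2)/2}$ we have $L\varphi/\varphi=-(m+2)^2/(8|x|^2)$. So (i) holds with $K=(m+2)^2/(m+p)^2$, and (ii) holds for $1\le j<(m+2)/2$. Let $j\uparrow(m+2)/2$ in (\ref{holder}). \eop

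\begin{rmk}
\label{compare}
\emph{(Comparison with Standard MCMC.)} Let $p=1$, and let $\psi$ also be even and log-concave. In (\ref{sde}) the quantity $c\theta g$ is the limiting value of $\sqrt n$ times the rejection probability. The fixed scale $\bar\theta$ that meets the same benchmark in stationarity thus solves $c\bar\theta\int g\psi\,dx=q$, so $\bar\theta=q/(2c\psi(0))$. The standard diffusion has generator $\bar\theta^2L$.

We recall the usual bound on its spectral gap (compare Bobkov \cite{Bobkov}). Log-concavity gives $\int_x^\infty\psi\le\psi(x)/(2\psi(0))$ for $x\ge0$. For smooth bounded $f$ with $f(0)=0$, integration by parts on each half-line then gives $\int f^2\psi\le\psi(0)^{-1}\int|ff'|\psi$. So $L$ has gap at least $\psi(0)^2/2$, and $\bar\theta^2L$ has gap at least $\ls$. Since $m=\infty$, Theorem \ref{thm2} yields
\[
L^2\mbox{ rate of the adaptive diffusion}\ \le\ \frac{\pi q^2}4\ \le\ L^2\mbox{ rate of the standard diffusion}.
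\]
For the $N(0,1)$ target simulated in \cite{BB}, $L$ has gap $\frac12$ and the standard rate is $2\pi\ls$. There the adaptive diffusion is slower by a factor of at least $2\pi$.
\end{rmk}

\begin{rmk}
\label{laplace}
The Laplace density $\frac12e^{-|x|}$ fails the Assumption only at the origin. It has $g=1$ almost everywhere, so $\theta\equiv q/c$ solves the equation for the scale, and $\mu=\psi\otimes\delta_{q/c}$ is invariant. Here $L$ has gap $\frac18$. Hence $\|P_t-\mu\|_{L^2(\mu)}=e^{-\ls t}$ for all $t$, which is exactly the bound in part 1 of Theorem \ref{thm2}.
\end{rmk}

\section{The discrete time chain}
\label{discrete}

A bound for the diffusion takes $n\to\infty$ before $t\to\infty$. We now show that, for log-concave targets on the line, the same obstruction is present for each fixed gain. No smoothness is assumed. Put
\[
\gamma_+=e^{\gamma(1-a)}-1,\qquad\gamma_-=1-e^{-\gamma a},\qquad\rho=\gamma_+/\gamma_- .
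\]
An acceptance multiplies $h$ by $1+\gamma_+$, and a rejection multiplies it by $1-\gamma_-$.

\begin{thm}
\label{thm4}
Run Algorithm 1 on a log-concave density $\psi$ that is positive on all of $\mR$, and suppose that $\pi\rho^2<4$.
\begin{enumerate}
\item For all $R$, all $X_0>R$ and all $h_0>0$,
\[
\liminf_{k\to\infty}P(X_0,\dots,X_k>R)^{1/k}\ge1-\frac{\pi\rho^2}4 .
\]
\item If $\psi$ is even, then for all $X_0\ne0$, all $h_0>0$ and every symmetric probability measure $\nu$,
\[
\liminf_{k\to\infty}\|\mathrm{Law}(X_k)-\nu\|_{TV}^{1/k}\ge1-\frac{\pi\rho^2}4 .
\]
\end{enumerate}
\end{thm}

For the $n$th chain of \cite{BB} we have $\rho\sim q/\sqrt n$. So $(1-\pi\rho^2/4)^n\to e^{-\ls}$, and the constant of Theorem \ref{thm1} is recovered.

\medskip
\textbf{Proof.} \emph{Step 1: two inequalities.} For $\sigma>0$ and $\epsilon\sim N(0,1)$ put
\[
w=e^{-\sigma|\epsilon|/2},\qquad A=E\,w,\qquad B=\tfrac12E(1-w^2).
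\]
We claim that
\begin{equation}
\label{AB}
1-A-B\le\frac{\sigma B}{8c}\qquad\mbox{and}\qquad B\ge c\sigma A^2 .
\end{equation}
For the first inequality,
\[
1-A-B=\tfrac12E(1-w)^2=\tfrac12E\big[(1-w^2)\tanh(\sigma|\epsilon|/4)\big]\le\frac\sigma8E\big[(1-w^2)|\epsilon|\big].
\]
The ratio $(1-w^2)/|\epsilon|$ decreases in $|\epsilon|$. Chebyshev's association inequality, under the size-biased law of $|\epsilon|$, gives
\[
E\big[(1-w^2)|\epsilon|\big]\le E(1-w^2)\,\frac{E\epsilon^2}{E|\epsilon|}=\frac Bc,
\]
since $E|\epsilon|=2c$.

For the second inequality put $y=\sigma/2$. Then $A/(2c)=e^{y^2/2}\int_y^\infty e^{-z^2/2}dz$. The classical bound on this Mills ratio (\cite{AS}, 7.1.13) is
\[
\frac A{2c}\le\frac2{y+\sqrt{y^2+8/\pi}},\qquad\mbox{equivalently}\qquad A^2\le1-\frac{yA}{2c}.
\]
Therefore $B=E[w\sinh(y|\epsilon|)]\ge yE[w|\epsilon|]=y(2c-yA)\ge c\sigma A^2$.

By $e^z\ge1+z$ and (\ref{AB}),
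\begin{equation}
\label{key}
Ae^{-\rho\sigma/(4c)}+Be^{\sigma/(4c)}\ge1+\frac{\sigma B}{8c}-\frac{\rho\sigma A}{4c}
\ge1+\frac{(\sigma A)^2}8-\frac{\rho\sigma A}{4c}\ge1-\frac{\pi\rho^2}4=:r_0 .
\end{equation}

\emph{Step 2: the linear potential.} Let $P^{\rm lin}$ be the kernel of Algorithm 1 for $V(u)=u$, with position $u$ and step size $\sigma$. Its rejection probability is $B$. Since $e^{z/2}\min\{1,e^{-z}\}=e^{-|z|/2}$, a function $\Phi=e^{u/2}\chi(u)\Gamma(\sigma)$ satisfies
\[
e^{-u/2}P^{\rm lin}\Phi=E\big[w\,\chi(u+\sigma\epsilon)\big]\,\Gamma\big(\sigma(1+\gamma_+)\big)+B\,\chi(u)\,\Gamma\big(\sigma(1-\gamma_-)\big).
\]
Take $\Gamma(\sigma)=e^{-\sigma/(4c\gamma_-)}1_{\{\sigma\le\sigma_0\}}$, with $\sigma_0$ so large that $Be^{\sigma/(4c)}\ge1$ for $\sigma\ge\sigma_0/(1+\gamma_+)$. Using this when $\sigma(1+\gamma_+)>\sigma_0$, and (\ref{key}) otherwise, we get
\[
A\,\Gamma\big(\sigma(1+\gamma_+)\big)+B\,\Gamma\big(\sigma(1-\gamma_-)\big)\ge r_0\,\Gamma(\sigma).
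\]
Take $\chi(u)=\cos(u/N)1_{\{|u|<\pi N/2\}}$, and note that $\chi(u)\ge\cos(u/N)$ for $|u|\le3\pi N/2$. Fix $\delta\in(0,\frac12)$. If $N$ is large, then by the symmetry of $\epsilon$, for all $|u|<\pi N/2$ and $\sigma\le\sigma_0$,
\[
E\big[w\,\chi(u+\sigma\epsilon)\big]\ge\chi(u)\,E\big[w\cos(\sigma\epsilon/N);\ \sigma|\epsilon|\le\pi N\big]\ge(1-\delta)A\,\chi(u).
\]
Thus $\Phi$ is bounded and $P^{\rm lin}\Phi\ge(1-\delta)r_0\Phi$.

\emph{Step 3: nearly linear stretches of $V$.} The convex function $V$ is strictly increasing on a right half-line. Its inverse $\zeta$ is concave, and it is unbounded because $V$ is finite. The increments $d_i=\zeta(i+1)-\zeta(i)$ are therefore non-increasing and not summable. For each $j\ge2$ there are arbitrarily large $i$ with $d_{i+j}\ge(1-1/j)d_{i-j}$, since otherwise $d_i$ would decay geometrically. Choose such indices $i_j\to\infty$, and put $x_j=\zeta(i_j)$ and $s_j=1/d_{i_j}$. Then $x_j\to\infty$ and $\inf s_j>0$. By concavity, $s_j(\zeta(i_j+v)-x_j)\to v$ locally uniformly. Taking inverses gives
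\begin{equation}
\label{blow}
V(x_j+u/s_j)-V(x_j)\longrightarrow u\qquad\mbox{locally uniformly in }u .
\end{equation}

Let $P$ be the kernel of Algorithm 1 for $\psi$, and put $\Phi_j(x,h)=\Phi(s_j(x-x_j),s_jh)$. We compare $P$ with $P^{\rm lin}$ on $\{\Phi_j>0\}$, in the coordinates $u=s_j(x-x_j)$ and $\sigma=s_jh$. By (\ref{blow}), for moves within the window $|u|<\pi N/2$, the ratio of the two acceptance probabilities tends to $1$ uniformly. The difference of the two rejection probabilities tends to $0$ uniformly, because $\sigma\le\sigma_0$. A rejection multiplies $\Phi_j$ by at most $e^{\sigma_0/(4c)}$. Hence, for large $j$, the window lies in $(R,\infty)$ and
\begin{equation}
\label{sub}
P\Phi_j\ge(1-2\delta)r_0\,\Phi_j .
\end{equation}
Inequality (\ref{sub}) also holds for the chain killed on leaving $(R,\infty)$, since $\Phi_j$ vanishes outside that interval. By iteration, this chain survives $k$ steps with probability at least $((1-2\delta)r_0)^k\Phi_j/\sup\Phi_j$. From any $X_0>R$, one accepted move into the window followed by finitely many rejections reaches $\{\Phi_j>0\}$, and this has positive probability. Letting $\delta\downarrow0$ proves part 1.

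\emph{Step 4: even targets.} We may assume that $X_0>0$. If $f$ is odd in $x$, so is $Pf$. Pairing the proposals $y$ and $-y$ shows that $Pf=\widetilde Pf$ on $\{x>0\}$, where $\widetilde P$ is the following nonnegative kernel. It has the same rejections as $P$, and it gives an accepted move from $x$ to $y>0$ the additional weight $1-e^{-2xy/h^2}$. Taking $f=\mathrm{sign}(x)$ gives
\[
2\|\mathrm{Law}(X_k)-\nu\|_{TV}\ge P(X_k>0)-P(X_k<0)=\widetilde P^k1\,(X_0,h_0).
\]
For $x,y$ in the window and $s_jh\le\sigma_0$, the additional weight tends to $1$ uniformly, because $s_jx_j\to\infty$. So (\ref{sub}) holds for $\widetilde P$ when $j$ is large. The end of Step 3, applied to $\widetilde P$, proves part 2. \eop

\section{Conclusion}
\label{concl}

Tuning by acceptances shortens the steps where the target is steep, and so cancels the strong restoring force of a light tail. Under our Assumption, for targets with all moments or in dimension at least three, the adaptive diffusion cannot have a return rate or an operator norm convergence rate above $\pi q^2/4$. The constant is exact for the return rate, and $\pi q^2/p$ is asymptotically exact for the half-space bound. For symmetric log-concave targets on the line, the comparison of $L^2$ rates at equal acceptance rate never favours the adaptive diffusion.

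Three questions are not settled here. For tails $|x|^{-m-p}$ and $q\to0$, our bounds on $\Lambda_\infty/\ls$ leave the gap between $(m+2)^2/(m+p)^2$ and $(m+3)^2/(m+p)^2$. Equality in the operator norm bound has been shown only for the Laplace density, and not for a smooth target. Finally, all the results concern a gain that is constant along the run, as in the approximating chains of \cite{BB}. They make no claim about a gain that decreases to zero.

\end{document}
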